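\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rbi}{\mathcal{R}_{\mathrm{bi}}}
\newcommand{\Rsup}{\mathcal{R}_{\mathrm{sup}}}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Biclustering with the Accuracy of Supervised Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biclustering aims to recover hidden classes of rows and columns from a data matrix. In this paper, we consider the latent block model with arbitrary unknown block distributions. We compare biclustering with the supervised problem of classifying one row or column when all the other labels are given, and prove that the two problems are statistically equivalent. Any supervised rule with error $r$ can be converted into a method that uses no labels, uses $1+\varepsilon$ times as many rows and columns, and has misclassification rate $O(r^{1-\varepsilon})$ plus an exponentially small term. Nothing is assumed about the distributions or the rule. The proof rests on a hypercontractive inequality for the product of empirical marginals, which makes it possible to select among exponentially many classifiers without labels. As applications, we attain the oracle error exponent under an entropy condition alone, and we determine the minimax separation rate for H\"older block densities of every smoothness. The additional rows and columns cannot be omitted. The conversion is not computationally efficient, and under the noisy XOR hypothesis no such conversion is.
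\end{abstract}

\section{Introduction}\label{sec:intro}
Data matrices often have hidden groups of rows and hidden groups of columns, such as samples and genes \citep{cheng2000} or documents and words \citep{dhillon2001}. Finding both at once is called biclustering. Its standard statistical description is the latent block model \citep{govaert2003}, in which the distribution of an entry is determined by the class of its row and the class of its column.

The accuracy of a biclustering method depends on how the blocks differ. \citet{fraiman2020} gave a clear demonstration. In their simulations, methods designed for block means are no better than chance when only the variances differ. Their unpenalized alternating $k$-means algorithm succeeds in that case, but is close to chance when only the means differ. Their consistency theorem concerns the value of an objective function, and leaves open when the classes themselves can be recovered. \citet{matabuena2022} later proposed a kernel method aimed at differences beyond the first two moments. These works lead to a general question: when the block distributions are unknown and may differ in any way, how small can the misclassification rate be?

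Answers are known for particular models, many of them stated for networks. They fall into three groups:
\begin{enumerate}
\item The distributions are known. \citet{abbe2015} found the exact recovery threshold for Bernoulli entries. \citet{avrachenkov2020} obtained sharp thresholds for one within-class and one between-class distribution on a general space.
\item The distributions are unknown, but have a parametric form or differ in their means. This group includes recovery guarantees for biclustering \citep{flynn2020,han2020}, and optimal error exponents for Bernoulli entries \citep{zhang2016,gao2017,zhou2020}, finite alphabets \citep{yun2016}, and Gaussian mixtures \citep{ndaoud2022}.
\item The distributions are nonparametric. \citet{xu2020} attained the optimal exponent in polynomial time for two unknown densities, under regularity conditions on their likelihood ratio and on their normalized difference.
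\end{enumerate}
The sharp results have a common form. The optimal error is governed by a test that classifies one object when the labels of all the others are revealed \citep{abbe2018}. That such a test gives a lower bound is easy to see. That it can be matched without labels has been proved separately for each model, using the form of its likelihood.

We show that the test can always be matched. Our starting point is the structure of alternating $k$-means, which repeatedly fits a classifier to the current labels and then classifies the rows or columns. Given the true labels, one such step is a supervised rule. We replace this step by an arbitrary supervised rule and fit it to every possible labeling. One of the resulting classifiers is accurate, and the difficulty is to identify it. There are exponentially many candidates, there are no labels, and the error to be certified may be much smaller than one over the number of rows. We resolve this by building synthetic rows, each of whose entries is taken from a different randomly chosen observed row. After a suitable smoothing of the classifiers, the synthetic rows determine the error exponents of all the candidates simultaneously.

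The closest model-free results that we know come from co-training. \citet{blum1998} and \citet{balcan2010} showed that conditionally independent views can replace most labels, and \citet{steinhardt2016} used three such views to estimate risks without labels. These results do not preserve the sample size or the error exponent of a given rule. Enumerating the labelings of a training set to obtain a list of candidates is also a known device \citep{hopkins2022}.

This paper makes three contributions:
\begin{enumerate}
\item We prove that biclustering attains the error exponent of any supervised rule, for all block distributions, at the cost of an arbitrarily small fraction of additional rows and columns. This reduces the minimax biclustering problem over any family of models to a classification problem.
\item We derive two concrete results. A bound on Hellinger entropy suffices to match an oracle that knows the distributions. For $s$-H\"older densities in dimension $d$, the minimax separation for an $n\times n$ matrix is $\max\{n^{-1/2},n^{-3s/(4s+d)}\}$.
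\item We show that the equivalence fails without the additional rows and columns, and that it fails for polynomial-time methods under a standard hardness hypothesis.
\end{enumerate}

Section \ref{sec:theory} formulates the two problems and states the equivalence, and Section \ref{sec:proof} proves it. Section \ref{sec:algorithm} summarizes the resulting algorithm. Section \ref{sec:applications} gives the applications, Section \ref{sec:limits} gives the two negative results, and Section \ref{sec:discussion} discusses what remains open.

\section{Problem Formulation and Equivalence Result}\label{sec:theory}
Let $\mathbf X$ be an $n\times m$ matrix with entries in a measurable space $\mathcal X$. Fix $k\ge2$ and $0<\alpha\le1/k$, and write $[k]=\{1,\dots,k\}$. A model $\theta$ consists of two probability vectors $p,q$ on $[k]$ with all entries at least $\alpha$, and probability distributions $P_{ab}$ on $\mathcal X$ for $a,b\in[k]$. The data are generated as follows:
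\begin{enumerate}
\item The row labels $u_1,\dots,u_n\sim p$ and the column labels $v_1,\dots,v_m\sim q$ are independent.
\item Given the labels, the entries are independent and $X_{ij}\sim P_{u_iv_j}$.
\end{enumerate}
Block-diagonal biclusters correspond to a common distribution $P_{ab}$ for all $a\ne b$. The simulations of \citet{fraiman2020} use this model with $k=2$ and Gaussian $P_{ab}$.

A \emph{biclustering method} maps $\mathbf X$ to labels $(\hat u,\hat v)$. Its loss is
\[
\ell=\max\{\ell(\hat u,u),\ell(\hat v,v)\},\qquad
\ell(\hat u,u)=\min_\pi\frac1n\,\#\{i:\hat u_i\ne\pi(u_i)\},
\]
where $\pi$ ranges over permutations of $[k]$, and $\ell(\hat v,v)$ is defined in the same way. The fraction of entries placed in a wrong row or column class lies between $\ell$ and $2\ell$.

A \emph{supervised rule} $\psi$ of size $(n,m)$ has two parts. The row part predicts $u_n$ from $\mathbf X$, $u_1,\dots,u_{n-1}$ and $v$. The column part predicts $v_m$ from $\mathbf X$, $u$ and $v_1,\dots,v_{m-1}$. We write $\err_\theta(\psi)$ for the larger of their error probabilities. Methods and rules are measurable, may be randomized, and are not given $\theta$.

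Throughout, $1/\tau\le m/n\le\tau$ for a fixed $\tau\ge1$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1/2)$ there are constants $C,c>0$, depending only on $\varepsilon,k,\alpha,\tau$, with the following properties.
\begin{enumerate}
\item Let $\psi$ be a supervised rule of size $(n_0,m_0)$, where $n_0\le(1-\varepsilon)n$ and $m_0\le(1-\varepsilon)m$. There is a biclustering method for $n\times m$ matrices such that, for every $\theta$,
\[
\E_\theta\,\ell\le C\err_\theta(\psi)^{1-\varepsilon}+Ce^{-cn}.
\]
\item For every biclustering method for $n\times m$ matrices, there is a supervised rule $\psi$ of size $(n,m)$ such that, for every $\theta$,
\[
\err_\theta(\psi)\le C\,\E_\theta\,\ell+Ce^{-cn}.
\]
\end{enumerate}
\end{theorem}

The constants do not depend on $\mathcal X$, on the $P_{ab}$, or on $\psi$, so all of these may change with $n$. The rule may depend on the entries in any way, and it need not tolerate even one wrong training label.

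For a family $\Theta$ of models, let $\Rbi(\Theta;n,m)$ be the minimax value of $\E_\theta\ell$, and let $\Rsup(\Theta;n,m)$ be the minimax value of $\err_\theta(\psi)$. Theorem \ref{thm:main} gives, for every family,
\begin{equation}\label{eq:minimax}
C^{-1}\Rsup(\Theta;n,m)-e^{-cn}\le\Rbi(\Theta;n,m)\le C\,\Rsup(\Theta;n_0,m_0)^{1-\varepsilon}+Ce^{-cn}.
\end{equation}
In particular, a vanishing supervised error gives a vanishing misclassification rate. A supervised error of at most $n^{-1-\eta}$, for any fixed $\eta>0$, gives exact recovery of both partitions with probability tending to one. To see this, take $\varepsilon$ small and use $\Prob(\ell>0)\le\max(n,m)\,\E\ell$.

\section{Proof of the Equivalence Result}\label{sec:proof}
Given the column labels, a row of class $a$ has the product distribution
\begin{equation}\label{eq:mu}
\mu_a=P_{av_1}\otimes\dots\otimes P_{av_m}.
\end{equation}
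The three lemmas below hold for arbitrary product distributions. They involve two parameters, $\delta\in(0,1/2)$ and $M>1$. We write $\mu f=\int f\,d\mu$ and $\|Y\|_z=(\E Y^z)^{1/z}$ for a positive random variable $Y$ and any $z\neq0$. The constants $C,c$ may change from line to line.

Call $f:\mathcal X^m\to(0,\infty)$ \emph{$M$-regular} if $f(x)\le Mf(x')$ whenever $x$ and $x'$ differ in one coordinate. For a set $R$ of rows, define
\[
\hat\mu_Rf=\frac1{|R|^m}\sum_{i_1,\dots,i_m\in R}f(X_{i_11},\dots,X_{i_mm}).
\]
This is the mean of $f$ over all synthetic rows built from $R$, known in Monte Carlo integration as the product-form estimator \citep{kuntz2022}. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ denote the squared Hellinger distance.

The first lemma bounds positive and negative moments of $\hat\mu_Rf$ of order proportional to $|R|$, with no dependence on $m$. Its induction is the usual tensorization argument for hypercontractivity and reverse hypercontractivity \citep{bonami1970,mossel2013}. Restricting a functional inequality to functions with Lipschitz logarithm is an idea found in \citet{bobkov1997}.

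\begin{lemma}\label{lem:hyper}
Let $w=\lceil8M^3/\delta\rceil$ and let $z\ge2$ be an integer. Suppose that $R$ consists of $wz$ independent rows with a product distribution $\mu=\bigotimes_j\mu^j$. Every $M$-regular $f$ satisfies
\begin{equation}\label{eq:hyper}
\|\hat\mu_Rf\|_z\le\|f\|_{L^{1+\delta}(\mu)},\qquad
\|\hat\mu_Rf\|_{-z}\ge\|f\|_{L^{1-\delta}(\mu)}.
\end{equation}
Moreover, for every product distribution $\nu=\bigotimes_j\nu^j$,
\begin{equation}\label{eq:transfer}
\nu f\le\exp\Big(2w\sum_jH^2(\mu^j,\nu^j)\Big)\|f\|_{L^{1+\delta}(\mu)}.
\end{equation}
\end{lemma}

\begin{proof}
First let $m=1$. Scale $f$ so that $\mu f=1$. Then $1/M\le f\le M$, and the variance $\sigma^2$ of $f$ is at most $M$. Taylor's formula at $1$ gives
\[
\mu f^{1+\delta}\ge1+\frac{\delta\sigma^2}{2M},\qquad
\mu f^{1-\delta}\le1-\frac{\delta(1-\delta)\sigma^2}{2M^2}.
\]
Since $1+y\ge e^{y/2}$ on $[0,1]$, it follows that
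\begin{equation}\label{eq:norms}
\|f\|_{1+\delta}\ge e^{\delta\sigma^2/(8M)}\ge e^{\sigma^2/w},\qquad
\|f\|_{1-\delta}\le e^{-\delta\sigma^2/(2M^2)}\le e^{-M\sigma^2/w}.
\end{equation}
Now $Y=\hat\mu_Rf$ is the mean of $wz$ independent copies of $f$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E Y^z\le\E e^{z(Y-1)}=\big(\mu e^{(f-1)/w}\big)^{wz}\le e^{z\sigma^2/w}.
\]
For the negative moment, divide the sample into $z$ groups of size $w$, with means $Y_1,\dots,Y_z$. The inequality of arithmetic and geometric means gives $Y^z\ge Y_1\cdots Y_z$. The identity $1/y=2-y+(y-1)^2/y$ gives $\E Y_1^{-1}\le1+M\sigma^2/w$. Hence
\[
\E Y^{-z}\le(\E Y_1^{-1})^z\le e^{zM\sigma^2/w}.
\]
Together with (\ref{eq:norms}), these bounds prove (\ref{eq:hyper}). To prove (\ref{eq:transfer}), write
$d\nu-d\mu=2\sqrt{d\mu}(\sqrt{d\nu}-\sqrt{d\mu})+(\sqrt{d\nu}-\sqrt{d\mu})^2$ and $H=H(\mu,\nu)$. By the Cauchy--Schwarz inequality,
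\[
\nu f-1=\int(f-1)(d\nu-d\mu)\le2\sigma H+MH^2\le\sigma^2/w+2wH^2,
\]
and (\ref{eq:norms}) applies again.

For $m>1$ we use induction. Let $A$ denote the first $m-1$ columns of the sample, which are independent of the last column. Let $g(A,y)$ be the mean of $f(\cdot,y)$ over the synthetic rows built from $A$. For fixed $A$, the function $g(A,\cdot)$ is $M$-regular, and $\hat\mu_Rf$ is its mean over the last column. Subscripts $A$ and $y$ below indicate the variable of integration, with $y\sim\mu^m$. The case $m=1$, Minkowski's inequality, and the induction hypothesis give in turn
\[
\|\hat\mu_Rf\|_z\le\big\|\|g\|_{1+\delta,y}\big\|_{z,A}
\le\big\|\|g\|_{z,A}\big\|_{1+\delta,y}\le\|f\|_{1+\delta}.
\]
A power mean of negative order is concave and homogeneous, so Minkowski's inequality is reversed for it. Applying this to $g^{1-\delta}$ with order $-z/(1-\delta)$, we obtain
\[
\|\hat\mu_Rf\|_{-z}\ge\big\|\|g\|_{1-\delta,y}\big\|_{-z,A}
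\ge\big\|\|g\|_{-z,A}\big\|_{1-\delta,y}\ge\|f\|_{1-\delta}.
\]
Finally, (\ref{eq:transfer}) follows by treating one coordinate at a time, because taking the $L^{1+\delta}$ norm in one coordinate preserves $M$-regularity in the others.
\end{proof}

We use Lemma \ref{lem:hyper} to compare classifiers. A \emph{margin classifier} is a tuple $f=(f_1,\dots,f_k)$ of $M$-regular functions with values in $(0,1]$, such that for every $x$ at most one value $f_a(x)$ is smaller than $1$. Its prediction $h_f(x)$ is that index $a$, or $1$ if there is no such index. Its risk under product distributions $\mu_1,\dots,\mu_k$ is
\[
\rho_\mu(f)=\max_a\mu_af_a.
\]
Since $f_a(x)=1$ whenever $h_f(x)\ne a$, the risk bounds the error probability in every class.

Given $N$ unlabeled rows, set $z=\lfloor\alpha N/(2kw)\rfloor$ and define
\begin{equation}\label{eq:score}
\hat\rho(f)=\max_{a\in[k]}\ \min_{J\subseteq[N],\,|J|=kwz}\ \max_{R\subseteq J,\,|R|=wz}\hat\mu_Rf_a.
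\end{equation}
This score is computed without labels.

\begin{lemma}\label{lem:select}
Let $\mathcal L$ be a fixed nonempty list of at most $e^{BN}$ margin classifiers. Suppose that the $N$ rows are independent, that each has one of the product distributions $\mu_1,\dots,\mu_k$, and that each class occurs at least $\alpha N/2$ times. Let $\hat f$ minimize $\hat\rho$ over $\mathcal L$. If $N\ge C$, then with probability at least $1-e^{-N}$,
\[
\min_\pi\max_a\mu_a\{h_{\hat f}\ne\pi(a)\}\le C\min_{f\in\mathcal L}\rho_\mu(f)^{1-2\delta}.
\]
Here $C$ depends only on $k,\alpha,B,M,\delta$.
\end{lemma}

\begin{proof}
Let $R$ be a set of $wz$ rows that all belong to one class $b$. Since $f_a\le1$, we have $\mu_bf_a^{1+\delta}\le\mu_bf_a\le\mu_bf_a^{1-\delta}$. By (\ref{eq:hyper}) and Markov's inequality, for any $D\ge1$ the bounds
\begin{equation}\label{eq:uniform}
D^{-1}(\mu_bf_a)^{1/(1-\delta)}\le\hat\mu_Rf_a\le D(\mu_bf_a)^{1/(1+\delta)}
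\end{equation}
fail with probability at most $2D^{-z}$. There are at most $k2^Ne^{BN}$ choices of $(a,R,f)$, and $z\ge\alpha N/(4kw)$ for large $N$. We can therefore choose a constant $D$ such that (\ref{eq:uniform}) holds for all these choices with probability at least $1-e^{-N}$. Assume that it does.

Let $f^*\in\mathcal L$ have the smallest risk $\rho_*$. For each $a$, we may take $J$ in (\ref{eq:score}) inside class $a$. Thus
\[
\hat\rho(\hat f)\le\hat\rho(f^*)\le D\rho_*^{1/(1+\delta)}.
\]
Next fix $a$, and take the set $J$ that attains the minimum in (\ref{eq:score}) for $\hat f_a$. It has $kwz$ rows, so it contains $wz$ rows of a single class, which we call $b(a)$. The lower bound in (\ref{eq:uniform}) for these rows gives
\[
\mu_{b(a)}\hat f_a\le\big(D\hat\rho(\hat f)\big)^{1-\delta}\le D^2\rho_*^{1-2\delta}.
\]
If the right side is at least $1/2$, the conclusion holds trivially with $C\ge2D^2$. Otherwise $a\mapsto b(a)$ is injective, because $\hat f_a+\hat f_{a'}\ge1$ everywhere for $a\ne a'$. Its inverse is the required permutation.
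\end{proof}

It remains to convert an arbitrary classifier into a margin classifier without losing its exponent. We erase coordinates at random, as \citet{levine2020} do to obtain robustness to sparse perturbations. Fix $\gamma\in(0,1/2)$ and from now on set
\[
M=\gamma^{-2/\delta}.
\]
Let $S\subseteq[m]$ omit each coordinate independently with probability $\gamma$. Suppose that for every value of $S$ we have a classifier $\psi_S:\mathcal X^m\to[k]$ that depends only on the coordinates in $S$. For $t\in\{0,\dots,m\}$, define
\begin{equation}\label{eq:margin}
\begin{split}
d_a(x)&=\min\Big\{|I|:I\subseteq[m],\ \Prob_S\big(\psi_S(x)\ne a,\ S\cap I=\emptyset\big)<\gamma^{2t}/2\Big\},\\
f^t_a(x)&=\min\{1,M^{d_a(x)-t}\},
\end{split}
\end{equation}
with the convention $\min\emptyset=\infty$.

\begin{lemma}\label{lem:margin}
Every $f^t$ is a margin classifier. If $r=\max_a\E_S\,\mu_a\{\psi_S\ne a\}$, then some $t\in\{0,\dots,m\}$ satisfies
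\[
\rho_\mu(f^t)\le3\gamma^{-2}r^{1-\delta}.
\]
\end{lemma}

\begin{proof}
Suppose that $x$ and $x'$ differ only in coordinate $j$. If $I$ is admissible for $x$ in (\ref{eq:margin}), then $I\cup\{j\}$ is admissible for $x'$. Hence $d_a(x')\le d_a(x)+1$, and $f_a^t$ is $M$-regular.

Suppose that $f^t_a(x)<1$ and $f^t_{a'}(x)<1$ for some $a\ne a'$. Then there are admissible sets $I$ for $a$ and $I'$ for $a'$, each of size less than $t$. With probability at least $\gamma^{2t}$, the set $S$ avoids $I\cup I'$. But $\psi_S(x)$ always differs from at least one of $a$ and $a'$, so admissibility makes this probability smaller than $\gamma^{2t}$. This contradiction shows that $f^t$ is a margin classifier.

By Markov's inequality, the empty set is admissible outside a set of $\mu_a$-measure at most $2r\gamma^{-2t}$. Therefore
\[
\mu_af_a^t\le M^{-t}+2r\gamma^{-2t}=M^{-t}+2rM^{\delta t}.
\]
Since $\psi_\emptyset$ is constant, we have $r\ge\gamma^m$. Thus $t=\lceil\log_M(1/r)\rceil$ lies in $\{0,\dots,m\}$. For this $t$, the right side is at most $r+2\gamma^{-2}r^{1-\delta}$.
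\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $n$ is large. It suffices to treat the rows, since the same argument applies to the transposed matrix.

For part 1, set $\gamma=\varepsilon/2$ and $\delta=\varepsilon/3$. If $\psi$ is randomized, draw its random seed once and use it in every call. Divide the rows into $G=\lceil6/\varepsilon\rceil$ folds whose sizes differ by at most one. For each $g\in[G]$, we construct a classifier $h_g$ that does not use the rows in folds $1$ and $g$.

Choose one other fold for validation and let $N$ be its size. Choose $n_0-1$ training rows from the remaining folds, which is possible for large $n$. For each labeling $(u',v')$ of the training rows and of all $m$ columns, define $\psi_S(x)$ as follows. If $|S|\ge m_0$, append $x$ to the training rows, keep the first $m_0$ columns of $S$, and apply the row part of $\psi$ with the labels $(u',v')$. Otherwise output $1$. Let $\mathcal L$ consist of the classifiers (\ref{eq:margin}) for all $(u',v',t)$. Its size is at most $k^{n+m}(m+1)\le e^{BN}$ for a constant $B$. Select $\hat f$ by minimizing (\ref{eq:score}) on the validation fold, and set $h_g=h_{\hat f}$.

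Let $\mu_a$ be given by (\ref{eq:mu}), and let $r$ be the quantity in Lemma \ref{lem:margin} for the true labeling. It depends on $v$, the training rows, their labels, and the seed. For each fixed $S$ with $|S|\ge m_0$, the training rows and one fresh row, restricted to the chosen columns, follow the model of size $(n_0,m_0)$. Since every $p_a\ge\alpha$,
\begin{equation}\label{eq:Er}
\alpha\,\E r\le\err_\theta(\psi)+\Prob(|S|<m_0)\le\err_\theta(\psi)+e^{-cn}.
\end{equation}
Condition on all the variables that determine $r$, and on the validation labels. The list is then fixed, and the validation rows are independent with distributions $\mu_{u_i}$. Outside an event of probability $Ce^{-cn}$, each class has at least $\alpha N/2$ validation rows. Define
\[
\eta_g=\min_\pi\max_a\mu_a\{h_g\ne\pi(a)\},
\]
and let $\pi_g$ be the first permutation attaining the minimum. Lemmas \ref{lem:select} and \ref{lem:margin} give $\eta_g\le Cr^{1-3\delta}$ outside an event of probability $Ce^{-cn}$. Jensen's inequality and (\ref{eq:Er}) now give
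\begin{equation}\label{eq:eta}
\E\eta_g\le C\err_\theta(\psi)^{1-\varepsilon}+Ce^{-cn}.
\end{equation}

The $G$ classifiers may name the classes differently, so we add a consensus step as in \citet{gao2017}. Let $\sigma_g$ be a permutation that maximizes the agreement between $\sigma_g\circ h_g$ and $h_1$ on fold $1$. Label the rows of fold $g$ by $\sigma_g\circ h_g$.

Say that $h_g$ errs on row $i$ if $h_g(X_i)\ne\pi_g(u_i)$. Given $v$, the rows and labels in folds $1$ and $g$ are independent of $(h_g,\pi_g)$. The expected fraction of errors of $h_g$ in either fold is therefore at most $\E\eta_g$. Suppose that every class fills at least a fraction $\alpha/2$ of fold $1$, and that every $h_g$ errs on less than a fraction $\alpha/4$ of that fold. The permutation $\pi_1\pi_g^{-1}$ then gives disagreement less than $\alpha/2$. Any other permutation differs from it on at least two classes, and so gives disagreement greater than $\alpha/2$. Hence $\sigma_g=\pi_1\pi_g^{-1}$ for all $g$. By Markov's inequality,
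\[
\E\,\ell(\hat u,u)\le(1+4G/\alpha)\max_g\E\eta_g+Ce^{-cn}.
\]
Together with (\ref{eq:eta}), this proves part 1.

For part 2, permute the rows at random before applying the given method, and undo the permutation afterwards. This preserves the expected loss and makes the pairs $(u_i,\hat u_i)$ exchangeable. Let $\hat\pi$ be the best matching on the first $n-1$ rows, and predict $u_n$ by $\hat\pi^{-1}(\hat u_n)$. Let $E$ be the event that $\ell(\hat u,u)<\alpha/4$ and every class has at least $\alpha n/2+1$ rows. On $E$, the best matching on all $n$ rows is unique and equals $\hat\pi$. Since $E$ is invariant under row permutations, the probability that $E$ occurs and the prediction is wrong is at most $\E\ell$. Finally, $\Prob(E^c)\le4\E\ell/\alpha+Ce^{-cn}$.
\end{proof}

The proof of part 1 also covers two related settings:
\begin{enumerate}
\item If the row rule does not use column labels, the list has size at most $k^n(m+1)$. The bound for the rows then holds for every $m\le e^n$, with additive term $Ce^{-c\min(n,m)}$. This includes matrices with many more genes than samples.
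\item In a weighted stochastic block model, $X_{ij}=X_{ji}\sim P_{u_iu_j}$, and a supervised rule classifies one vertex given the labels of the others. Let $T$ be the set of vertices outside three reserved folds, and regard the edges from any other vertex into $T$ as its row. Given the labels, these rows are independent and have product distributions. For $S\subseteq T$, let $\psi_S$ use the subnetwork on the new vertex and the first $n_0-1$ vertices of $S$. The rest of the proof is unchanged.
\end{enumerate}

\section{Algorithm}\label{sec:algorithm}
Algorithm \ref{alg} collects the steps of the construction. It needs only $k$, $\alpha$, $\varepsilon$, and the ability to evaluate $\psi$ on arrays formed from the observed entries.

\begin{algorithm}[ht]
\begin{enumerate}
\item Divide the rows into $\lceil6/\varepsilon\rceil$ folds.
\item For each fold $g$, set aside folds $1$ and $g$ and one validation fold, and then:
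\begin{enumerate}
\item (Training step) For every labeling of the training rows and of the columns, form the classifiers $\psi_S$.
\item (Smoothing step) Convert them into margin classifiers by (\ref{eq:margin}), for $t=0,\dots,m$.
\item (Selection step) Keep the classifier with the smallest score (\ref{eq:score}) on the validation fold.
\end{enumerate}
\item Align the selected classifiers on fold $1$, and use each to label its own fold.
\item Repeat on the transposed matrix with the column part of $\psi$.
\end{enumerate}
\caption{Biclustering from a supervised rule}
\label{alg}
\end{algorithm}

There are two main differences from alternating $k$-means. A classifier is never evaluated on the rows to which it was fitted, and candidates are compared on synthetic rows instead of by a fitted loss. The algorithm makes $e^{O(n\log n)}$ calls to $\psi$, so its role is to establish what is statistically possible. Section \ref{sec:limits} gives evidence that no polynomial-time algorithm has the same guarantee.

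\section{Applications}\label{sec:applications}
We give two applications. In the first, not knowing the distributions costs nothing in the exponent. The second determines when this stops being true for smooth densities, and what rate holds beyond that point.

\subsection{Blocks with Unknown Distributions of Moderate Entropy}
Let $r^*_\theta(n,m)$ be the smallest value of $\err_\theta(\psi)$ over rules of size $(n,m)$. This is the error of an oracle that knows $\theta$ and all the other labels. By part 2 of Theorem \ref{thm:main}, every biclustering method has $\E_\theta\ell\ge C^{-1}r_\theta^*(n,m)-e^{-cn}$.

\begin{theorem}\label{thm:oracle}
Let $\mathcal P$ be a class of distributions that can be covered by $e^{Bn}$ Hellinger balls of radius $\sqrt{B/n}$. Let $\varepsilon,n_0,m_0$ be as in Theorem \ref{thm:main}. There is a biclustering method such that, for every $\theta$ with all $P_{ab}\in\mathcal P$,
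\[
\E_\theta\ell\le C\,r^*_\theta(n_0,m_0)^{1-\varepsilon}+Ce^{-cn},
\]
where $C,c$ depend only on $B,\varepsilon,k,\alpha,\tau$.
\end{theorem}

\begin{proof}
We follow the proof of Theorem \ref{thm:main} with $\delta=\varepsilon/5$ and a different list. For every array $(\bar P_{ab})$ of centers of the balls and every $v'\in[k]^m$, let $\bar\mu_a=\bigotimes_j\bar P_{av'_j}$. Put in $\mathcal L$ one margin classifier whose risk $\rho_{\bar\mu}$ is within $e^{-n}$ of the infimum. The list has size at most $e^{k^2Bn}k^m$.

Consider $v'=v$ and centers with $H^2(P_{ab},\bar P_{ab})\le B/n$. The sum in (\ref{eq:transfer}) is at most $\tau B$, so every margin classifier satisfies
\[
\rho_{\bar\mu}(f)\le C\rho_\mu(f)^{1-\delta},\qquad
\rho_\mu(f)\le C\rho_{\bar\mu}(f)^{1-\delta}.
\]
Lemma \ref{lem:margin}, applied to the oracle rule, gives a margin classifier with $\rho_\mu(f)\le Cr^{1-\delta}$, where $r$ satisfies (\ref{eq:Er}) with $\err_\theta(\psi)=r^*_\theta(n_0,m_0)$. The two inequalities then show that a member of $\mathcal L$ has $\rho_\mu\le Cr^{1-3\delta}+Ce^{-cn}$. Lemma \ref{lem:select} yields (\ref{eq:eta}), and the consensus step is unchanged.
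\end{proof}

To make the bound explicit, define
\[
K_{\rm row}=m\min_{a\ne a'}\ \sup_{0<t<1}\Big(-\log\sum_bq_b\int dP_{ab}^{\,t}\,dP_{a'b}^{\,1-t}\Big),
\]
define $K_{\rm col}$ symmetrically, and let $K$ be the smaller of the two. Chernoff's bound gives $r^*_\theta(n,m)\le ke^{-K}$. After adjusting $\varepsilon$, Theorem \ref{thm:oracle} therefore gives
\[
\E_\theta\ell\le Ce^{-(1-\varepsilon)K}+Ce^{-cn}.
\]

The entropy condition holds for Gaussian distributions whose means and standard deviations lie in compact subsets of $\mathbb R$ and $(0,\infty)$. Thus one method attains the oracle exponent whether the blocks differ in mean, in variance, or in both. The condition also holds for all densities on $[0,1]^d$ whose square roots lie in a H\"older ball of order $s\ge d/2$, since this ball has entropy $O(\eta^{-d/s})$ at radius $\eta$ \citep{kolmogorov1961}. In contrast to \citet{xu2020}, no condition is placed on likelihood ratios or on the shape of the differences between the densities.

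\subsection{Blocks with H\"older Densities}
Fix $s>0$, a dimension $d$, and $A>1$. Let $\Theta_s(\Delta)$ consist of the models whose block distributions have densities $g_{ab}$ on $[0,1]^d$, with $1/2\le g_{ab}\le2$ and with H\"older norm of order $s$ at most $A$, such that
\[
\min_{a\ne a'}\max_b\|g_{ab}-g_{a'b}\|_2\ge\Delta,\qquad
\min_{b\ne b'}\max_a\|g_{ab}-g_{ab'}\|_2\ge\Delta.
\]
Constants may now also depend on $s,d,A$.

\begin{theorem}\label{thm:holder}
Let $\Delta_n=\max\{n^{-1/2},n^{-3s/(4s+d)}\}$. For every $\eta>0$ there are $C_\eta,c_\eta>0$ such that, for all large $n$,
\[
\Rbi\big(\Theta_s(C_\eta\Delta_n);n,m\big)\le\eta,\qquad
\Rbi\big(\Theta_s(c_\eta\Delta_n);n,m\big)\ge1-\frac1k-\eta.
\]
\end{theorem}

The rate is the parametric one exactly when $s\ge d/2$. When $s<d/2$, it is of smaller order than $n^{-2s/(2s+d)}$, which is the rate for estimating the densities with all labels known. The classes can then be recovered although the differences between the densities are too small to estimate. The supervised problem here is a version of likelihood-free hypothesis testing, and the two terms in (\ref{eq:cheb}) below agree with the trade-off found for that problem by \citet{gerber2024}. The lower bound uses the random perturbations of \citet{ingster1987}.

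\begin{proof}
For the upper bound, Theorem \ref{thm:main} lets us work with a supervised rule of size $(\lfloor n/2\rfloor,\lfloor m/2\rfloor)$. Let $\Phi:[0,1]^d\to\mathbb R^L$ list an orthonormal basis of the piecewise polynomials of degree at most $s$ on a regular grid. By Taylor's theorem, some $L\le C\Delta^{-d/s}$ makes the $L^2$ approximation error of every $g_{ab}$ at most $\Delta/4$. Since $g_{ab}\le2$, the covariance matrix of $\Phi(X_{ij})$ given the labels has operator norm at most $2$.

Split the labeled rows into two halves. Outside an event of probability $Ce^{-cn}$, each column class has at least $cn$ members, and so does each row class in each half. Condition on such labels. Let $Y\in\mathbb R^{kL}$ collect the averages of $\Phi$ over the entries of the new row in each column class. Let $Y_a$ and $Y'_a$ be the corresponding averages over all rows of class $a$ in the two halves. Set
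\[
T_{aa'}=\big\langle Y_a-Y_{a'},\ Y-(Y'_a+Y'_{a'})/2\big\rangle=-T_{a'a}.
\]
Predict the class $a$ with $T_{aa'}>0$ for all $a'\ne a$, if there is one.

Suppose that the new row has class $a$. The two factors in $T_{aa'}$ are independent, with means $\zeta$ and $\zeta/2$ for a vector with $\|\zeta\|\ge\Delta/2$. Their covariance matrices have norms at most $C/n^2$ and $C/n$. Hence $T_{aa'}$ has mean $\|\zeta\|^2/2$ and variance at most $C\|\zeta\|^2/n+CL/n^3$. Columns are treated in the same way, and Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\err_\theta(\psi)\le\frac C{n\Delta^2}+\frac C{n^3\Delta^{4+d/s}}+Ce^{-cn}.
\end{equation}
This is as small as we wish when $\Delta=C_\eta\Delta_n$ and $C_\eta$ is large. Theorem \ref{thm:main} gives the upper bound.

For the lower bound, take $p$ and $q$ uniform, and put a prior on the block distributions. Let $\varphi(x)=-x\log x-(1-x)\log(1-x)+x\log(k-1)$. Revealing the best matching costs at most $\log k!$ in entropy. Fano's inequality for each row and the concavity of $\varphi$ then give, for every method,
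\begin{equation}\label{eq:fano}
n\log k-I(u;\mathbf X)\le\log k!+n\,\varphi\big(\E\ell(\hat u,u)\big),
\end{equation}
where $I$ denotes mutual information. The function $\varphi$ reaches $\log k$ only at $1-1/k$, so it suffices to make $I(u;\mathbf X)/n$ small. If $Q_{u,v}$ is the law of $\mathbf X$ given the labels, then $I(u;\mathbf X)\le\max_{u,v}\mathrm{KL}(Q_{u,v}\|Q)$ for any distribution $Q$.

Fix a smooth function $\phi$ supported inside the unit cube, with $\int\phi=0$ and $\int\phi^2=1$. Divide the cube into $L$ equal cubic cells. Let $\phi_l$ be the copy of $\phi$ on cell $l$, with the same height. For independent uniform signs $\xi_l$, define
\begin{equation}\label{eq:bump}
F_\xi=\sum_{l=1}^L\xi_l\phi_l,\qquad g_{aa}=1+\Delta F_\xi,\qquad g_{ab}=1\quad(a\ne b).
\end{equation}
We have $\|F_\xi\|_2=1$, and the H\"older norm of $F_\xi$ is $O(L^{s/d})$. Thus, for small $\Delta$, these models belong to $\Theta_s(\Delta)$ for some $L\ge c\Delta^{-d/s}$. Let $Q$ be the law of a matrix with independent uniform entries. Let $W\le nm$ be the number of entries with $u_i=v_j$, and let $\xi'$ be an independent copy of $\xi$. Then
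\[
\int\Big(\frac{dQ_{u,v}}{dQ}\Big)^2dQ
=\E\Big(1+\frac{\Delta^2}L\sum_l\xi_l\xi'_l\Big)^W\le\cosh\Big(\frac{W\Delta^2}L\Big)^L.
\]
The logarithm of the left side bounds the Kullback--Leibler divergence. Since $\log\cosh y\le\min(y,y^2/2)$ for $y\ge0$,
\[
I(u;\mathbf X)\le C\min\{n^2\Delta^2,\ n^4\Delta^{4+d/s}\}.
\]
For $\Delta=c_\eta\Delta_n$ with $c_\eta\le1$, this is at most $Cc_\eta^2n$. Now (\ref{eq:fano}) completes the proof.
\end{proof}

\section{Limits of the Equivalence}\label{sec:limits}
Theorem \ref{thm:main} allows the biclustering method a slightly larger matrix and unlimited computation. We examine these two allowances in turn.

\subsection{Matrices of the Same Size}
\begin{proposition}\label{prop:slack}
For $k=2$, there are families $\Theta_n$ such that $\Rsup(\Theta_n;n,n)\le2^{-\lfloor\sqrt n\rfloor}$ and $\Rbi(\Theta_n;n,n)\to1/2$.
\end{proposition}

\begin{proof}
Identify the labels with $\mathbb F_2$ and take $p,q$ uniform. Let $t=\lfloor\sqrt n\rfloor$, $D=n^2-t$, and $\mathcal X=\mathbb F_2^D$. For each nonzero $\beta\in\mathbb F_2^D$, let $P_{ab}$ be uniform on $\{x:\langle\beta,x\rangle=a+b\}$. Given the labels, for any $y\notin\{0,\beta\}$ the bits $\langle y,X_{ij}\rangle$ are independent and uniform.

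The supervised rule chooses a value of $u_n$ for which the equations $\langle\beta',X_{ij}\rangle=u_i+v_j$ have a nonzero solution $\beta'$. If the wrong value has a solution, then $y=\beta+\beta'\notin\{0,\beta\}$ satisfies $\langle y,X_{ij}\rangle=1\{i=n\}$ for all $i,j$. By a union bound, this has probability at most $2^{D-n^2}=2^{-t}$. The column rule is symmetric.

Now let $\beta$ be uniform and let $Q$ be the uniform law on matrices. Then $dQ_{u,v}/dQ=2^{n^2}Z/(2^D-1)$, where $Z$ counts the nonzero solutions for the labels $(u,v)$. Under $Q_{u,v}$ we have $\E Z\le1+2^{-t}\le2$. Jensen's inequality gives $\mathrm{KL}(Q_{u,v}\|Q)\le(t+2)\log2=o(n)$. The result follows from (\ref{eq:fano}) and $\ell\le1/2$.
\end{proof}

\subsection{Polynomial-Time Methods}
In the noisy XOR problem of order $r$, there is a uniformly random secret $x\in\{\pm1\}^N$. A sample consists of a uniform tuple $(i_1,\dots,i_r)\in[N]^r$ and a random sign with mean $\lambda x_{i_1}\cdots x_{i_r}$, where $0<\lambda\le1/2$. The \emph{noisy XOR hypothesis} concerns a polynomial number $T$ of independent samples with $T\lambda^2\le N^{r/2-\eta}$, for fixed $r\ge3$ and $\eta>0$. It states that no polynomial-time test distinguishes these from samples with uniform signs with error tending to zero. It goes back to \citet{feige2002} and \citet{alekhnovich2003}; see \citet{bresler2026} for vanishing $\lambda$ and for variants of the sampling scheme. The hypothesis is unproved. As usual, we ignore the rounding of real entries.

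\begin{proposition}\label{prop:hard}
Assume the noisy XOR hypothesis. Let $k=2$, $m=n$, and $\kappa>2s/(4s+d)$. No polynomial-time biclustering method has worst-case expected loss tending to zero on $\Theta_s(n^{-\kappa})$.
\end{proposition}

\begin{proof}
The condition on $\kappa$ is equivalent to $2-4\kappa<\kappa d/s$. Choose an integer $r_1\ge2$ and a positive multiple $r_2$ of $d$ such that $2-4\kappa<r_2/r_1<\kappa d/s$. With $\phi$ as in (\ref{eq:bump}), set
\[
n=N^{r_1},\quad L=N^{r_2},\quad r=2r_1+r_2,\quad
\lambda=n^{-\kappa}\|\phi\|_\infty,\quad T=\lceil3n^2\log n\rceil.
\]
The lower bound on $r_2/r_1$ gives $T\lambda^2\le N^{r/2-\eta}$ for some $\eta>0$ and all large $N$.

Read each tuple as a triple $(i,j,l)\in[n]\times[n]\times[L]$. Its sign has mean $\lambda\bar x_i\bar x_j\xi_l$, where $\bar x_i$ and $\xi_l$ are the products of the corresponding bits of $x$. With probability tending to one, every pair $(i,j)$ occurs. Keep its first sample, and multiply the sign by $\omega_i\omega'_j$, where all $\omega_i,\omega'_j$ are independent uniform signs. If the result is $y$, draw $X_{ij}$ from cell $l$ with density proportional to $1+y\phi_l/\|\phi\|_\infty$.

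The labels $u_i=\omega_i\bar x_i$ and $v_j=\omega'_j\bar x_j$ are independent uniform signs, independent of $x$. Given these and $x$, the entries are independent with densities $1+u_iv_jn^{-\kappa}F_\xi$. The upper bound on $r_2/r_1$ puts this model in $\Theta_s(n^{-\kappa})$ for large $N$.

Apply a method with vanishing expected loss, and arrange the signs $\omega_i\hat u_i$ in an $N\times N^{r_1-1}$ matrix according to the first index of $i$. This matrix differs from a rank-one sign matrix in $o(n)$ entries, so its operator norm is $(1-o(1))\sqrt n$ in probability. If the original signs are uniform, then $\mathbf X$ is independent of $\omega$. The matrix then has independent uniform signs, and its norm is $O(\sqrt{n/N})$ in probability. Comparing the norm with $\sqrt n/2$ contradicts the hypothesis.
\end{proof}

For every $s$, the range $2s/(4s+d)<\kappa<\min\{1/2,3s/(4s+d)\}$ is nonempty. In this range, the supervised rule in (\ref{eq:cheb}) runs in polynomial time and has vanishing error. Under the hypothesis, labels therefore make the computation feasible, although they are statistically unnecessary.

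\section{Discussion}\label{sec:discussion}
We have shown that in the latent block model, biclustering attains the error exponent of supervised classification on a slightly smaller matrix, whatever the block distributions are. To find the best possible accuracy for a new kind of block pattern, it is enough by (\ref{eq:minimax}) to analyze one row and one column with all the other labels known. Theorem \ref{thm:holder} illustrates this, since its upper bound needs only a variance calculation.

The result has three limitations besides running time. The constant $C$ grows very quickly as $\varepsilon$ decreases, so the theorem is informative for small errors and does not locate the threshold for beating random guessing. The number of classes is fixed. The entries must be independent given the labels, because synthetic rows imitate real rows only under a product distribution.

Two questions seem natural. The first is whether Lemma \ref{lem:hyper} has an analogue for weakly dependent columns, such as the vertices of a graph. The second is to identify the supervised rules for which the conversion can be made efficient, for example by alternating between training and classification as in the algorithm of \citet{fraiman2020}.

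\end{document}
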